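# Backtracking Frank-Wolfe with Approximate Oracles: The Sharp Dependence of the Linear Rate on the Oracle Quality

Claude

*Autonomous unpublished manuscript*

## Abstract

Pedregosa, Négiar, Askari and Jaggi proved that Away-steps Frank-Wolfe, Pairwise Frank-Wolfe and Matching Pursuit with backtracking converge linearly on strongly convex problems, even when their linear subproblems are solved only up to a factor $\delta\in(0,1]$. For all three methods, their bound is $O(\delta^{-2}\log(1/\varepsilon))$ iterations. We show that this is not the true order on any finite set of atoms, and we determine the true worst-case order. In dimension $n$, the factor $\delta^{-2}$ becomes $\log^{n-1}(1/\delta)$ for Matching Pursuit and $1/\delta$ for Pairwise Frank-Wolfe. For Away-steps Frank-Wolfe it becomes $\log^{k-1}(1/\delta)$, where $k$ is the dimension of the optimal face, after $O(\delta^{-2})$ initial iterations. The algorithms are unchanged, and each of these orders is attained. Since the constants can be large, we also give a variant of Away-steps Frank-Wolfe that keeps the classical constant and whose oracle complexity is bounded independently of $\delta$ on every polytope.

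## 1 Introduction

Frank-Wolfe (FW) methods address the problem

$$\min_{x\in\operatorname{conv}(\mathcal A)} f(x), \tag{OPT}$$

where $f$ is smooth and the set of *atoms* $\mathcal A$ is accessed through a linear minimization oracle (LMO). Matching Pursuit (MP) is the analogous method over the span $\operatorname{lin}(\mathcal A)$. When $\mathcal A$ is finite and $f$ is strongly convex, Away-steps FW, Pairwise FW and MP converge linearly (Lacoste-Julien and Jaggi, 2015; Locatello et al., 2017).

Pedregosa et al. (2020) showed that linear convergence needs neither exact line-search nor an exact LMO. Their algorithms AdaAFW, AdaPFW and AdaMP choose the step-size by backtracking, and accept any atom that achieves a fraction $\delta$ of the best linear decrease. By their Theorem 4, each good step multiplies the suboptimality by at most $1-\delta^2\rho_t$, where $\rho_t$ is bounded below by a constant of the problem.

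The square is natural for a single step, since a direction with $\delta$ times the slope gives $\delta^2$ times the decrease. The question is whether an oracle can keep supplying such poor directions. With finitely many atoms, it cannot.

Our **main contribution** is the exact worst-case dependence on $\delta$ for all three algorithms (Theorems 1 and 2, summarized in Table 1). It differs from one algorithm to another. In particular, poor oracles can slow the asymptotic rate of Pairwise FW exponentially more than that of Away-steps FW. We also show that changing the queries removes $\delta$ from the bound altogether (Theorem 3).

| Algorithm | Pedregosa et al. (2020) | This work | Order in $\delta$ attained |
|---|---|---|---|
| AdaMP | $\delta^{-2}\log\frac1\varepsilon$ | $\log^{n-1}\frac2\delta\,\log\frac1\varepsilon$ | yes |
| AdaPFW | $\delta^{-2}\log\frac1\varepsilon$ | $\delta^{-1}\log\frac1\varepsilon$ | yes |
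| AdaAFW | $\delta^{-2}\log\frac1\varepsilon$ | $\delta^{-2}+\log^{k-1}\frac2\delta\,\log\frac1\varepsilon$ | yes, each term |

**Table 1: Iterations needed to reach suboptimality $\varepsilon$**, up to factors independent of $\delta$ and $\varepsilon$.

We describe the algorithms in §2 and state the results in §3. The proofs are in the appendices.

### 1.1 Related work

The factor $\delta^2$ appears in Locatello et al. (2017) for MP, and in Pedregosa et al. (2020) for the away-step and pairwise methods. Other work has refined the geometric constants (Peña and Rodríguez, 2019; Wirth et al., 2024) or modified the algorithms to avoid swap steps (Tsuji et al., 2021). Giang-Tran et al. (2026) replace backtracking by an auto-conditioned step-size, with exact subproblems. We know of no better dependence on $\delta$ for these three algorithms on general strongly convex objectives.

The closest idea comes from the theory of products of projections. Güntürk and Thao (2019) study relaxed projections onto finitely many subspaces, applied in arbitrary order with relaxation parameters bounded away from $0$ and $2$. They show that the displacements are summable and that their decreasing rearrangement decays root-exponentially. For MP on a quadratic objective this yields a polylogarithmic dependence on $1/\delta$, and it suggested our approach. Our setting also requires non-quadratic objectives, steps cut short by the constraints, and directions that move with the iterate. The last two features change the answer.

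The algorithm of Theorem 3 uses the threshold-halving scheme of the lazy methods of Braun et al. (2017). For $0/1$ polytopes, they implement their separation oracle with an oracle that returns any improving vertex, in the spirit of geometric scaling (Schulz and Weismantel, 2002). This already removes $\delta$ in the $0/1$ case. We use a Euclidean version of the idea that applies to every finite set of atoms.

**Notation.** Throughout, $\mathcal A$ is finite, $\|\cdot\|$ is the Euclidean norm, and logarithms are in base 2. The *domain* is $\operatorname{conv}(\mathcal A)$, or $\operatorname{lin}(\mathcal A)$ for MP, and has dimension $n\ge1$. On the domain, $f$ is $\mu$-strongly convex and $L$-smooth. Its minimizer is $x^\star$, and $h_t=f(x_t)-f(x^\star)$. We write $D$ for the diameter of $\mathcal A$, $w>0$ for its pyramidal width, and $\sigma$ for the least distance between two distinct atoms.

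## 2 Methods

The first two subsections recall the algorithms of Pedregosa et al. (2020). They iterate $x_{t+1}=x_t+\gamma_td_t$, and we let them stop only at $x^\star$.

### 2.1 Update direction

The FW variants maintain a convex combination $x_t=\sum_{a\in\mathcal S_t}\alpha_{a,t}\,a$ with positive weights on an *active set* $\mathcal S_t$. Any initial combination is allowed. The *FW gap* of an atom $a$ is $\langle\nabla f(x_t),x_t-a\rangle$, and its *away gap* is the negative of this number. The oracles return arbitrary atoms $s_t\in\mathcal A$ and $v_t\in\mathcal S_t$ such that

$$
\begin{aligned}
\langle\nabla f(x_t),x_t-s_t\rangle&\ge\delta\max_{a\in\mathcal A}\langle\nabla f(x_t),x_t-a\rangle,\\
\langle\nabla f(x_t),v_t-x_t\rangle&\ge\delta\max_{a\in\mathcal S_t}\langle\nabla f(x_t),a-x_t\rangle .
\end{aligned}\tag{1}
$$

- **AdaAFW** takes a *FW step* if the FW gap of $s_t$ is at least the away gap of $v_t$. Then $d_t=s_t-x_t$ and $\gamma_t^{\max}=1$. Otherwise it takes an *away step*, with $d_t=x_t-v_t$ and $\gamma_t^{\max}=\alpha_{v_t,t}/(1-\alpha_{v_t,t})$.
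- **AdaPFW** takes $d_t=s_t-v_t$ and $\gamma_t^{\max}=\alpha_{v_t,t}$.
- **AdaMP** takes $\gamma_t^{\max}=\infty$ and any $d_t\in\pm\mathcal A$ with $\langle-\nabla f(x_t),d_t\rangle\ge\delta\max_{a\in\pm\mathcal A}\langle-\nabla f(x_t),a\rangle$.

### 2.2 Backtracking line-search

Let $g_t=\langle-\nabla f(x_t),d_t\rangle$, and fix $0<\eta\le1<\tau$ and $L_{-1}>0$. The estimate $L_t$ starts anywhere in $[\eta L_{t-1},L_{t-1}]$. It is multiplied by $\tau$ until

$$f(x_t+\gamma_td_t)\le f(x_t)-\gamma_tg_t+\frac{\gamma_t^2L_t}{2}\|d_t\|^2,\qquad \gamma_t=\min\Big\{\frac{g_t}{L_t\|d_t\|^2},\gamma_t^{\max}\Big\}. \tag{2}$$

### 2.3 Tilted queries

For our additional variant, we assume that the first oracle in (1) can be called with any cost vector $c$ and any base point $z\in\operatorname{conv}(\mathcal A)$. It returns an atom $s=\mathrm{LMO}_\delta(c,z)$ with $\langle c,z-s\rangle\ge\delta\max_{a\in\mathcal A}\langle c,z-a\rangle$.

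**Algorithm 1 (Tilted AFW).** Start at $x=x_0\in\mathcal A$ with threshold $\Phi=\Phi_0=D\|\nabla f(x_0)\|$. Repeat the following *pass*, choosing step-sizes by (2).

1. Set $c=\nabla f(x)$ and scan the active set. If some active atom has away gap at least $\Phi$, take an away step from it and end the pass.
2. Otherwise set $z_0=x$. For $j=0,1,\dots$, compute
$$c_j=c-\frac{\Phi}{D^2}(z_j-x),\qquad z_{j+1}=\mathrm{LMO}_\delta(c_j,z_j).$$
   - If $\langle c,x-z_{j+1}\rangle\ge\Phi$, take a FW step towards $z_{j+1}$ and end the pass.
   - Otherwise, if $\langle c_j,z_j-z_{j+1}\rangle\le\delta\Phi$, halve $\Phi$ and end the pass.

## 3 Analysis

**Notation.** Let $\bar L=\max\{\tau L,L_{-1}\}$ and $\kappa=\bar L/\mu$. For $0<\varepsilon<h_0$, let $T(\varepsilon)$ be the first $t$ with $h_t\le\varepsilon$. It counts all steps, good and bad. The *optimal face* is the convex hull of
$$\mathcal A^\star=\{a\in\mathcal A:\langle\nabla f(x^\star),a-x^\star\rangle=0\}.$$
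We let $k$ be its dimension, with $k=1$ if it is a point. Strict complementarity is not assumed.

### 3.1 Upper bounds

**Theorem 1.** *For every $\delta\in(0,1]$, every starting point and all admissible oracle answers,*

$$
\begin{aligned}
\text{(a)}\quad T(\varepsilon)&\le C\,\log^{n-1}\frac2\delta\;\log\frac{2h_0}\varepsilon&&\text{for AdaMP},\\
\text{(b)}\quad T(\varepsilon)&\le \frac C\delta\,\log\frac{2h_0}\varepsilon&&\text{for AdaPFW},\\
\text{(c)}\quad T(\varepsilon)&\le \frac C{\delta^2}+C\,\log^{k-1}\frac2\delta\;\log\frac{2h_0}\varepsilon&&\text{for AdaAFW}.
\end{aligned}
$$

*In (a) and (b), $C$ depends only on $\mathcal A$ and $\kappa$. In (c), it depends only on $\mathcal A$, $f$ and $\bar L$.*

The proof tracks $n$ quantities in place of the single quantity $h_t$. The $j$-th measures how close the iterate is to being optimal along some subspace of dimension at least $j$ spanned by update directions. Each step decreases one of these quantities and does not increase those of higher index.

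### 3.2 Lower bounds

**Theorem 2.** *The following runs satisfy the rules of §2.1 and §2.2, with $L_t=2$ for all $t$.*

*(a) Let $n\ge2$ and $f=\frac12\|\cdot\|^2$. There are $2n$ atoms in $\mathbb R^n$, for which $k=n$, and constants $c,C>0$ with the following property. For all small enough $\delta$, both AdaMP and AdaAFW have a run with*
$$h_t\ge c\,h_0\exp\big(-Ct/\log^{n-1}(2/\delta)\big)\quad\text{for all }t.$$

*(b) There is a tetrahedron on which, for every $\delta\le1/50$, AdaPFW has a run with $h_{2t}=(1-2\delta)^{2t}h_0$ for all $t$. The objective is a quadratic that depends on $\delta$ and has Hessian eigenvalues in $[4/5,6/5]$.*

*(c) On the $\ell_1$ ball of $\mathbb R^3$ with $f=\frac12\|\cdot\|^2$, for every $\delta\le1/50$, AdaAFW has a run with $h_t>h_0/2$ for all $t\le1/(512\delta^2)$.*

Thus none of the functions of $\delta$ in Theorem 1 can be replaced by one of smaller order.

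### 3.3 A rate independent of the oracle quality

**Theorem 3.** *Tilted AFW reaches suboptimality $\varepsilon$ within*
$$153\,\kappa\Big(\frac Dw\Big)^2\Big\lceil\log\frac{6\Phi_0}\varepsilon\Big\rceil$$
*passes. Each pass uses one gradient and at most*
$$2+\frac{3}{2\delta+\sigma^2/D^2}$$
*calls to $\mathrm{LMO}_\delta$.*

For example, on the $\ell_1$ ball a pass makes at most eight calls, whatever the dimension and the value of $\delta$.

### 3.4 Discussion

*Size of the constants.* Theorem 1 has the same hypotheses as the earlier linear rate on finite atom sets, so one may always use the smaller of the two bounds. Our constants involve the angles between update directions, and they grow exponentially with a power of the dimension. Theorem 1 is therefore an improvement for small $\delta$ on a given problem.

For MP, some such dependence on the atoms is necessary. Take $f=\frac12\|\cdot\|^2$, $L_t=1$, $x_0=e_2$ and the planar atoms $e_1$, $e_2$ and $(\sqrt{1-\delta^2},\delta)$. The oracle may alternate between the third atom and the first, up to sign, and then $h_{t+1}=(1-\delta^2)h_t$. Yet the minimal directional width of these atoms is at least $1/\sqrt2$.

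*Uniform constants.* Theorem 3 has the same factor $\kappa(D/w)^2$ as the bound of Pedregosa et al. (2020), with $\Phi_0$ in place of $h_0$ inside the logarithm. It replaces $\delta^{-2}$ by an absolute constant for gradients, and by $O(\min\{1/\delta,D^2/\sigma^2\})$ for oracle calls. In exchange, it needs $D$, an exact scan of the active set, and queries other than $(\nabla f(x_t),x_t)$.

*Why the algorithms differ.* Pairwise FW can move a tiny weight to an intermediate atom and then pass it on to a good atom. The second step is steep but is cut short, and this cycle can repeat forever. Away-steps FW can zigzag along a chord through $x^\star$, with gaps of order $h_t$. Condition (1) forces gaps of order at least $\delta\sqrt{h_t}$, so the zigzag must end when $h_t$ is of order $\delta^2$.

## 4 Conclusion and Future Work

We have determined how the linear rates of the three backtracking algorithms depend on the quality of the oracle, and shown that tilted queries remove this dependence. We have not optimized the constants in Theorem 1, and the best joint dependence on $\delta$ and $n$ remains open. Our lower bounds for the FW variants use the freedom in both conditions of (1). It would be interesting to know which of them persist when the away atom is exact.

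---

# Supplementary material

**Outline.** Appendix A collects standard facts. Appendix B proves the two key lemmas. Appendices C and D prove Theorem 1, Appendix E proves Theorem 2, and Appendix F proves Theorem 3.

## Appendix A. Basic definitions and properties

Step $t$ has *length* $\ell_t=\gamma_t\|d_t\|$, *slope* $p_t=g_t/\|d_t\|$ and *decrease* $\Delta_t=h_t-h_{t+1}$. It is *clipped* if $\gamma_t=\gamma_t^{\max}$. A clipped away step is a *drop step*. A *stretch* is a set of consecutive steps, and its length is the sum of their lengths.

**Step-sizes.** Comparing (2) with strong convexity gives $L_t\ge\mu$. Since (2) holds for every estimate that is at least $L$, we also have $L_t\le\bar L$. Consequently,

$$\Delta_t\ge\tfrac12\gamma_tg_t=\tfrac12\ell_tp_t\ge\tfrac\mu2\ell_t^2,\qquad\text{and}\qquad \ell_t\ge p_t/\bar L\ \text{ for unclipped steps}. \tag{3}$$

**Widths.** Lacoste-Julien and Jaggi (2015, Theorem 3 combined with strong convexity) show that $0<w\le D$ and that, for any active set representing $x_t$,

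$$\max_{a\in\mathcal A,\,v\in\mathcal S_t}\langle\nabla f(x_t),v-a\rangle\ge w\sqrt{2\mu h_t}. \tag{4}$$

By (1), $g_t$ is at least $\delta/2$ times the left side of (4), for both FW variants. For MP, let $P$ be the projection onto $\operatorname{lin}(\mathcal A)$. The map $y\mapsto\max_{a\in\mathcal A}|\langle y,a\rangle|$ is a norm on that space, and $\|P\nabla f(x_t)\|^2\ge2\mu h_t$. So for all three algorithms there is $c_{\mathcal A}>0$, depending only on $\mathcal A$, such that

$$\min\{g_t,p_t\}\ge c_{\mathcal A}\,\delta\sqrt{\mu h_t}. \tag{5}$$

**Clipped steps.** We need only a crude form of the counting arguments of Lacoste-Julien and Jaggi (2015). In every stretch,

$$\#\{\text{steps}\}\le C_{\mathcal A}\big(1+\#\{\text{unclipped steps}\}\big). \tag{6}$$

To see this, note that $f$ decreases strictly, so no iterate repeats. In AdaAFW, a clipped FW step ends at an atom, so there are at most $|\mathcal A|$ such steps. The number of drop steps is at most $|\mathcal A|$ plus the number of FW steps. In AdaPFW, a stretch of clipped steps that starts at $\sum_a\alpha_aa$ visits only points $\sum_a\alpha_a\pi(a)$ for maps $\pi:\mathcal A\to\mathcal A$. It therefore has at most $|\mathcal A|^{|\mathcal A|}$ steps.

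**Phases.** For $r^2=2^{-i}h_0$ with $i=0,1,\dots$, the *phase of scale $r$* is the stretch of steps with $r^2/2<h_{t+1}<h_t\le r^2$. At most one other step has $h_t\in(r^2/2,r^2]$. At most $\log(2h_0/\varepsilon)$ scales occur before time $T(\varepsilon)$. It therefore suffices to count the steps in each phase.

**Conventions for Appendices B–D.** Multiplying $f$ and the estimates $L_t$ by a common factor does not change the iterates. We thus take $\mu=2$, so that $\bar L=2\kappa$ and $\|x_t-x^\star\|^2\le h_t$. The letters $c,C$ denote positive constants that may change from line to line and depend only on the quantities allowed in Theorem 1.

## Appendix B. Preliminaries: key inequalities

Let $X$ be a convex set whose affine hull is a translate of a space $E$ of dimension $n\ge1$. Let $f$ be $2$-strongly convex and $\bar L$-smooth on $X$, with gradients projected onto $E$. Let $\mathcal U$ be a finite set of unit vectors that spans $E$.

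**Definition.** A *descent path* is a sequence $y_0,\dots,y_N\in X$ with $y_{t+1}=y_t+\ell_tu_t$, where $u_t\in\mathcal U$, $\ell_t>0$ and

$$p_t:=\langle-\nabla f(y_t),u_t\rangle>0,\qquad \Delta_t:=f(y_t)-f(y_{t+1})\ge\tfrac14\ell_tp_t.$$

A *reference point* for the path is any $\bar y\in X$ with $f(\bar y)\le f(y_N)$. We write $H_t=f(y_t)-f(\bar y)$.

**Lemma 1 (Levels).** *There are constants $K,\Gamma\ge1$, depending only on $\mathcal U$ and $\bar L$, with the following property. For every descent path and reference point, there are numbers*
$$0\le m_1(t)\le\dots\le m_n(t)=K^{-n}\sqrt{H_t},$$
*and each step can be given a level in $\{1,\dots,n\}$, so that:*

1. *a step of level $j$ does not increase $m_i$ for any $i\ge j$;*
2. *if step $t$ has level $j$, then $p_t\ge m_j(t)$;*
3. *a stretch that starts at $t_0$ and has all levels at most $j$ has length at most $\Gamma m_j(t_0)$.*

*Proof.* **Extension.** Translate so that $X\subseteq E$. We use the interpolation theorem of Taylor et al. (2017). It states that finitely many triples $(y_i,G_i',G_i)$ are points, gradients and values of a convex $M$-smooth function on $E$ if and only if
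$$G_i\ge G_j+\langle G'_j,y_i-y_j\rangle+\frac1{2M}\|G_i'-G_j'\|^2\quad\text{for all }i,j.$$
The function $f-\frac12\|\cdot\|^2$ is $1$-strongly convex and $(\bar L+1)$-smooth on $X$, so its data satisfy this condition with $M=(\bar L+1)^2$. Interpolate it at $y_0,\dots,y_N,\bar y$ and add back $\frac12\|\cdot\|^2$. We obtain a function $F$ on $E$ that is $1$-strongly convex and $\Lambda$-smooth, where $\Lambda=M+1$. It has the same values and gradients as $f$ at these points.

**Suboptimality along a subspace.** Let $\mathcal V$ be the finite family of subspaces spanned by subsets of $\mathcal U$, including $\{0\}$. Put
$$\omega=\min\{\operatorname{dist}(u,V):V\in\mathcal V,\ u\in\mathcal U\setminus V\}\in(0,1],\qquad K=4\Lambda/\omega.$$
For $V\in\mathcal V$, let $P_V$ be the orthogonal projection onto $V$, and let $e_V(y)=F(y)-\min_{y+V}F$. Smoothness and strong convexity give

$$\frac{\|P_V\nabla F(y)\|^2}{2\Lambda}\le e_V(y)\le\frac{\|P_V\nabla F(y)\|^2}2. \tag{7}$$

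Define $\varphi_V(t)=\sqrt{\min\{e_V(y_t),H_t\}}$. We claim that

$$\varphi_V(t+1)\le\varphi_V(t)+K\ell_t, \tag{8}$$
$$\varphi_V(t+1)^2=\varphi_V(t)^2-\Delta_t\quad\text{if }u_t\in V, \tag{9}$$
$$\varphi_{V+\mathbb Ru_t}(t)<K\max\{\varphi_V(t),p_t\}\quad\text{if }u_t\notin V. \tag{10}$$

For (8), let $v\in V$ minimize $F(y_{t+1}+v)$. Then $\|v\|^2\le2e_V(y_{t+1})$, and smoothness gives
$$e_V(y_{t+1})\le F(y_t)-F(y_t+v)+\Lambda\ell_t\|v\|\le e_V(y_t)+\Lambda\ell_t\sqrt{2e_V(y_{t+1})}.$$
Thus $\sqrt{e_V}$ increases by at most $\sqrt2\Lambda\ell_t$, while $H_t$ decreases.

For (9), both $e_V$ and $H$ decrease by exactly $\Delta_t$.

For (10), write $g=\nabla F(y_t)$. The component of $g$ along the unit vector in the direction $u_t-P_Vu_t$ has absolute value at most $(p_t+\|P_Vg\|)/\omega$. Hence $\|P_{V+\mathbb Ru_t}g\|\le(2\|P_Vg\|+p_t)/\omega$. By (7),
$$\sqrt{e_{V+\mathbb Ru_t}(y_t)}\le\frac{2\sqrt{\Lambda e_V(y_t)}+p_t}\omega<K\max\big\{\sqrt{e_V(y_t)},p_t\big\}.$$
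This proves (10) when $e_V(y_t)\le H_t$. Otherwise $\varphi_{V+\mathbb Ru_t}(t)\le\sqrt{H_t}=\varphi_V(t)$, and (10) is immediate.

**Definition of the levels.** For $0\le j\le n$, set
$$m_j(t)=\min\{K^{-\dim V}\varphi_V(t):V\in\mathcal V,\ \dim V\ge j\}.$$
These numbers are non-decreasing in $j$. Since $\min F\le f(\bar y)$, we have $e_E(y_t)\ge H_t$, and so $m_n(t)=K^{-n}\sqrt{H_t}$.

Fix a step $t$ and choose minimizers $V_0=\{0\},V_1,\dots,V_n=E$ for $m_0(t),\dots,m_n(t)$. The level of the step is the least $j$ such that $u_t\in V_i$ for all $i\ge j$. It is at least $1$. Property 1 follows from (9).

Let $V=V_{j-1}$, so that $u_t\notin V$. The space $V'=V+\mathbb Ru_t$ is a candidate in the definition of $m_{j-1}(t)$, so $\varphi_{V'}(t)\ge K\varphi_V(t)$. Together with (10), this forces $\varphi_V(t)<p_t$, and therefore $\varphi_{V'}(t)<Kp_t$. As $\dim V'\ge j\ge1$, we obtain $m_j(t)\le p_t$. This is property 2.

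**Length.** By property 2, $\varphi_{V_j}(t)\le K^np_t$. Then (9) gives
$$\varphi_{V_j}(t)-\varphi_{V_j}(t+1)\ge\frac{\Delta_t}{2\varphi_{V_j}(t)}\ge\frac{\ell_t}{8K^n}.$$
So a step of level $j$ decreases $m_j$ by at least $\ell_t/B$, where $B=8K^{2n}$. By (8), it increases each $m_i$ with $1\le i<j$ by at most $\ell_t$.

Consider $\Psi_j=\sum_{i=1}^jB(1+B)^{i-1}m_i$. A step of level $j'\le j$ decreases $\Psi_j$ by at least
$$\Big((1+B)^{j'-1}-\sum_{i=1}^{j'-1}B(1+B)^{i-1}\Big)\ell_t=\ell_t.$$
Since $0\le\Psi_j\le(1+B)^nm_j$, property 3 holds with $\Gamma=(1+B)^n$. ∎

**Lemma 2 (Counting).** *Consider a descent path with $r^2/4\le H_t\le r^2$ and $p_t\ge\theta$ throughout, where $0<\theta\le r$. Suppose that for every $p>0$,*

$$\text{every stretch of length }\ell\text{ has at most }C_0(1+\ell/p)\text{ steps of slope at least }p. \tag{11}$$

*Then the path has at most $(1+C_1)^n\log^{n-1}(2r/\theta)$ steps, where $C_1=C_0(1+2\Gamma)$.*

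*Proof.* Put $J=\log(2r/\theta)\ge1$. Let $N_j$ be the largest number of steps in a stretch with all levels at most $j$, so that $N_0=0$.

On such a stretch, $M(t)=\max\{m_j(t),\theta\}$ is non-increasing and lies in $[\theta,r]$. Split the stretch into at most $J$ pieces, on each of which $M$ varies by a factor of at most $2$. For $j=n$ one piece suffices, because $m_n=K^{-n}\sqrt H$.

By Lemma 1, a piece that starts at $t_0$ has length at most $\Gamma M(t_0)$, and its steps of level $j$ have slope at least $M(t_0)/2$. By (11), it has at most $C_1$ steps of level $j$. The remaining steps form stretches with levels at most $j-1$. Hence
$$N_j+1\le(1+C_1J)(N_{j-1}+1)\quad(j<n),\qquad N_n+1\le(1+C_1)(N_{n-1}+1).$$
Multiplying these inequalities proves the claim. ∎

## Appendix C. Proofs for Matching Pursuit and Pairwise FW

*Proof of Theorem 1(a).* Let $\mathcal U$ consist of the normalized nonzero elements of $\pm\mathcal A$. By (3), a phase of scale $r$ is a descent path, and $x^\star$ is a reference point. By (5), its slopes are at least $\theta=c\delta r$, where we may take $c\le1$. No step is clipped, so (3) gives (11) with $C_0=\bar L$. By Lemma 2, the phase has at most $C\log^{n-1}(2/\delta)$ steps. ∎

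*Proof of Theorem 1(b).* Let $\mathcal U$ consist of the normalized differences of distinct atoms. A phase of scale $r$ is again a descent path. By Lemma 1 with $j=n$, its length is at most $\Gamma r$. By (3) and (5), each unclipped step has length at least $c\delta r$. The phase therefore has at most $C/\delta$ unclipped steps, and by (6) at most $C/\delta$ steps in all. ∎

## Appendix D. Proof for Away-steps FW

Write $d_t=\xi_t(a_t-x_t)$, where $(a_t,\xi_t)=(s_t,1)$ for a FW step and $(a_t,\xi_t)=(v_t,-1)$ for an away step. These directions do not come from a finite set. We will rescale the iterates about $x^\star$ to obtain directions that do.

### D.1 Reduction to the optimal face

Fix a small constant $r_0\le1$. While $h_t>r_0^2$, each unclipped step has decrease at least $c\delta^2$, by (3) and (5). Since $f$ is bounded on the domain, (6) shows that $h_t\le r_0^2$ after $C/\delta^2$ steps.

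Atoms outside $\mathcal A^\star$ have positive away gap at $x^\star$. If $r_0$ is small enough, their away gaps are from now on at least some constant $\nu>0$. They are therefore never returned as $s_t$. While one of them is active, (1) gives $g_t\ge\delta\nu$, so each unclipped step again has decrease at least $c\delta^2$. After $C/\delta^2$ further steps, the active set is contained in $\mathcal A^\star$ and stays so.

If the optimal face is a point, the proof is complete. Otherwise we restart the clock, so that all scales satisfy $r\le r_0$. We restrict $f$ to $X=\operatorname{conv}(\mathcal A^\star)$ and project gradients onto its direction space $E$, which has dimension $k$. Then $\nabla f(x^\star)=0$, so $\|\nabla f(x)\|\le\bar Lr$ whenever $\|x-x^\star\|\le r$. We use
$$\mathcal U=\{\pm(a-x^\star)/\|a-x^\star\|:a\in\mathcal A^\star\setminus\{x^\star\}\}.$$

Consider a phase of scale $r$. A step with $a_t=x^\star$ must be a FW step, with $g_t\ge h_t\ge\|d_t\|^2$. It has $\gamma_t\ge1/\bar L$ and $\Delta_t\ge r^2/(4\bar L)$, so the phase contains at most $2\bar L$ such steps. Call a stretch of the phase *regular* if it contains none of them. It suffices to count the steps of a regular stretch.

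For small $r_0$, the steps of a regular stretch have $c\le\|d_t\|\le D$. By (3) and (5), they satisfy

$$\gamma_t\le Cr<1,\qquad\Delta_t\ge c\gamma_t^2,\qquad\text{and}\quad\gamma_t\ge cg_t\ge c\delta r\ \text{ if unclipped}. \tag{12}$$

In particular, every clipped step is a drop step. The *size* of a stretch is $\zeta=\sum_t\gamma_t$.

### D.2 Straightening the directions

**Lemma 3.** *Let $t_0\le t<t_1$ be a regular stretch of size $\zeta\le1/2$, and let $q=\langle\nabla f(x_{t_0}),x_{t_0}-x^\star\rangle$. Suppose that $z\in E$ satisfies, at every step of the stretch,*

$$|\langle z,a_t-x^\star\rangle-q|+3\bar LDr\zeta\le g_t/8. \tag{13}$$

*Then there are $\lambda_t\in[1-\zeta,1]$ such that $y_t=x^\star+\lambda_t(x_t-x^\star)$ is a descent path of $\tilde f=f-\langle z,\cdot\rangle$. Its step $t$ points along $\xi_t(a_t-x^\star)$, and its slope and length are within constant factors of $g_t$ and $\gamma_t$ respectively. Moreover,*

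$$\zeta^2\le C(h_{t_0}-h_{t_1}). \tag{14}$$

*Proof.* Set $\lambda_{t+1}=\lambda_t/(1-\xi_t\gamma_t)$, normalized so that $\max_{t_0\le t\le t_1}\lambda_t=1$. Then $\lambda_t\ge\prod_i(1-\gamma_i)\ge1-\zeta$. Hence $y_t\in X$ and $\|y_t-x_t\|\le\zeta r$.

Let $b_t=\xi_t(a_t-x^\star)$. From $x_{t+1}-x^\star=(1-\xi_t\gamma_t)(x_t-x^\star)+\gamma_tb_t$ we get
$$y_{t+1}-y_t=\lambda_{t+1}\gamma_tb_t.$$
For $s\in[0,1]$, put $x(s)=(1-s)x_t+sx_{t+1}$, and define $y(s)$ in the same way. Then
$$
\begin{aligned}
\langle\nabla\tilde f(y(s)),b_t\rangle-\langle\nabla f(x(s)),d_t\rangle
={}&\langle\nabla f(y(s))-\nabla f(x(s)),b_t\rangle\\
&+\xi_t\big(\langle\nabla f(x(s)),x_t-x^\star\rangle-q\big)\\
&+\xi_t\big(q-\langle z,a_t-x^\star\rangle\big).
\end{aligned}
$$
In absolute value, the first term on the right is at most $\bar LDr\zeta$. The second is at most $2\bar LDr\zeta$, because $x(s)$ and $x_t$ are within $D\zeta$ of $x_{t_0}$. By (13), the whole difference has absolute value at most $g_t/8$.

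Taking $s=0$ gives $\langle-\nabla\tilde f(y_t),b_t\rangle\in[\frac78g_t,\frac98g_t]$. Let $\tilde\Delta_t=\tilde f(y_t)-\tilde f(y_{t+1})$. Integrating over $s$ gives $|\tilde\Delta_t/\lambda_{t+1}-\Delta_t|\le\gamma_tg_t/8$. With (3), we obtain
$$\tfrac38\lambda_{t+1}\gamma_tg_t\le\tilde\Delta_t\le\tfrac54\Delta_t.$$
The product of the length and the slope of the new step is at most $\frac98\lambda_{t+1}\gamma_tg_t$, so $(y_t)$ is a descent path. The comparisons of slopes and lengths follow from $c\le\|b_t\|\le D$.

Finally, apply Lemma 1 to $\tilde f$ with reference point $y_{t_1}$. Its constants do not depend on $z$. It gives $c\zeta\le\Gamma(\sum_t\tilde\Delta_t)^{1/2}$, which implies (14). ∎

### D.3 Small scales

Suppose that $r\le c_1\delta$, for a small constant $c_1$. Cut a regular stretch into pieces, ending each piece as soon as its size reaches $r$. By (12), each piece has size at most $Cr$.

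Since $0\le q\le\bar Lr^2$ and $g_t\ge c\delta r$, condition (13) holds with $z=0$ if $c_1$ is small enough. By (14), every piece but the last has decrease at least $cr^2$. So there are at most $C$ pieces.

We apply Lemma 2 to the path $(y_t)$ of a piece, with reference point $x^\star$. Its slopes are at least $c\delta r$. Convexity gives $f(y_t)\le f(x_t)$, and $f(x_t)-f(y_t)\le\bar L\zeta r^2\le r^2/4$. Thus $r^2/4\le H_t\le r^2$.

It remains to check (11). Consider the steps of slope at least $p$ in a stretch of this path of length $\ell$. Those that come from unclipped steps have length at least $cp$, so there are at most $C\ell/p$ of them.

The others come from drop steps. Suppose that two of them, at times $t'<t$, drop the same atom, and let $u$ be their common direction. At some time $t''$ between them, a FW step adds this atom again. That step has direction $-u$ and positive slope, so
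$$\langle\nabla f(y_{t''}),u\rangle>0,\qquad\langle\nabla f(y_t),u\rangle\le-p.$$
The path therefore has length at least $p/\bar L$ between $t'$ and $t$. Each atom accounts for at most $1+\bar L\ell/p$ of these drop steps, and (11) follows.

By Lemma 2, a phase of scale $r\le c_1\delta$ has at most $C\log^{k-1}(2/\delta)$ steps.

### D.4 Large scales

Suppose that $c_1\delta<r\le r_0$, and put $G=c_3\min\{r^2,\delta\}$. Below we choose a small constant $c_2$, and then a smaller constant $c_3\le1$.

**Claim.** *Every regular stretch $t_0\le t<t_1$ of size at most $G$ satisfies (14).*

To prove this, let
$$\mathcal T=\{a\in\mathcal A^\star:|\langle\nabla f(x_{t_0}),x_{t_0}-a\rangle|\le c_2r^2\}.$$
Suppose that $x^\star$ lies in the affine hull of $\mathcal T$. There are finitely many possible sets $\mathcal T$, so $x^\star=\sum_{a\in\mathcal T}\beta_aa$ with $\sum\beta_a=1$ and $\sum|\beta_a|\le C$. Then
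$$r^2/2<h_{t_0}\le\langle\nabla f(x_{t_0}),x_{t_0}-x^\star\rangle\le Cc_2r^2,$$
which is false for small $c_2$. Hence $x^\star$ is not in this affine hull, and there is $z_1\in E$ with $\langle z_1,a-x^\star\rangle=1$ for all $a\in\mathcal T$.

During the stretch, the gap of each atom changes by at most $CG$. So if $c_3$ is small, a step with $a_t\notin\mathcal T$ has $g_t\ge c_2r^2/2$. If it were unclipped, (12) would give $\gamma_t>G$. It is therefore a drop step, and its atom is never added during the stretch. There are at most $|\mathcal A|$ such steps, and each satisfies $\gamma_t^2\le C\Delta_t$.

Removing them leaves at most $|\mathcal A|+1$ stretches that use only atoms of $\mathcal T$. On each of these, apply Lemma 3 with its own value of $q$ and with $z=qz_1$. The first term of (13) vanishes. The second is at most $3\bar LDc_3\delta r\le g_t/8$. So each of these stretches satisfies (14), and the Cauchy–Schwarz inequality proves the claim.

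Now cut an arbitrary regular stretch into pieces, ending each piece as soon as its size reaches $G/2$. Every piece but the last either has size in $[G/2,G]$ or ends with a step with $\gamma_t\ge G/2$. By the claim or by (12), its decrease is at least $cG^2$. Since $G\le r$, there are at most $Cr^2/G^2$ pieces.

By (12), a piece has at most $1+CG/(\delta r)$ unclipped steps. This is at most $CG/(\delta r)$, because $G/(\delta r)=c_3\min\{r/\delta,1/r\}\ge c$. By (6), the number of steps in the phase is at most
$$C\,\frac{r}{\delta G}\le C\Big(\frac1{\delta r}+\frac r{\delta^2}\Big).$$
The scales form a geometric sequence, so these bounds sum to at most $C/\delta^2$ over $c_1\delta<r\le r_0$. Together with §D.1 and §D.3, this proves Theorem 1(c). ∎

## Appendix E. Proofs of the lower bounds

All objectives below are $2$-smooth. We take $L_{-1}=2$ and start each line-search at $L_{t-1}$, so that $L_t=2$ throughout.

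### E.1 Proof of Theorem 2(a)

Let $a_1=e_1$ and $a_i=e_{i-1}+e_i$ for $2\le i\le n$. Let $\mathcal A=\{\pm a_1,\dots,\pm a_n\}$. The minimizer $0$ is interior to $\operatorname{conv}(\mathcal A)$. We will use the implication

$$|\langle z,a_j\rangle|<\theta\ \text{ for all }j\le i\quad\Longrightarrow\quad|z^{(j)}|<n\theta\ \text{ for all }j\le i, \tag{15}$$

where $z^{(j)}$ is the $j$-th coordinate of $z$.

**The runs.** The *index* of step $t$ is the least $i$ with $|\langle x_t,a_i\rangle|\ge4\delta\|x_t\|$. By (15), it exists for small $\delta$. The oracle returns $s_t=-\operatorname{sign}(\langle x_t,a_i\rangle)\,a_i$. This is an admissible direction for AdaMP, which we start at $a_n$.

We start AdaAFW at a small positive multiple of $a_n$, with all atoms active, and take $v_t=-s_t$. When $\|x_t\|\le\delta$, both maxima in (1) are at most $2\|x_t\|$. The FW gap of $s_t$ is $|\langle x_t,a_i\rangle|+\|x_t\|^2$. The away gap of $v_t$ is $|\langle x_t,a_i\rangle|-\|x_t\|^2\ge3\delta\|x_t\|$. So (1) holds, and a FW step is taken with $\gamma_t\le C\|x_t\|<1$. All atoms stay active. By (3) and (5), $\|x_t\|$ decays geometrically at a rate independent of $x_0$. Thus $\sum_t\gamma_t\le1/2$ if $x_0$ is small enough.

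Set $z_t=x_t$ for AdaMP, and $z_t=x_t/\prod_{t'<t}(1-\gamma_{t'})$ for AdaAFW. In both cases $\|x_t\|\ge\|z_t\|/2$, and a step of index $i$ reads
$$z_{t+1}=z_t-\beta_t\frac{\langle z_t,a_i\rangle}{\|a_i\|^2}a_i.$$
For AdaMP, $\beta_t=1/2$. For AdaAFW,
$$\beta_t=\frac12\Big(1+\frac{\|x_t\|^2}{|\langle x_t,a_i\rangle|}\Big)\frac{\|a_i\|^2}{(1-\gamma_t)\|s_t-x_t\|^2}.$$
For fixed $\delta$, this tends to $1/2$ uniformly in $t$ as $x_0\to0$. We may therefore assume that $\beta_t\in[1/3,2/3]$.

The threshold $\theta_t=4\delta\|z_t\|$ is then non-increasing. A step of index $1$ multiplies $z^{(1)}$ by at least $1/3$. A step of index $i\ge2$ subtracts $\frac{\beta_t}2(z^{(i-1)}+z^{(i)})$ from coordinates $i-1$ and $i$, and changes no other coordinate. For such a step,

$$|z_t^{(i-1)}|\le\tfrac1{12}|z_t^{(i)}|\quad\Longrightarrow\quad\min\big\{|z_{t+1}^{(i-1)}|,|z_{t+1}^{(i)}|\big\}\ge\tfrac1{12}|z_t^{(i)}|. \tag{16}$$

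**Claim.** *If $|z_t^{(i)}|\ge12^mn\theta_t$ for an integer $m\ge0$, then the next $\binom mi$ steps have index at most $i$.*

We use induction on $m$. The case $m=0$ is empty. Steps of index below $i$ leave $z^{(i)}$ unchanged. By (15), no step of index above $i$ can occur before a step of index $i$. If no step of index $i$ occurs, we are done.

Otherwise, consider the first such step. If $i=1$, the hypothesis holds after it with $m-1$, which gives $1+(m-1)$ steps. If $i\ge2$, then (15) shows that (16) applies. So after the step, the hypothesis holds with $m-1$ for both coordinates $i-1$ and $i$. The next $\binom{m-1}{i-1}$ steps have index at most $i-1$ and leave $z^{(i)}$ unchanged. They are followed by $\binom{m-1}{i}$ steps of index at most $i$. Pascal's identity proves the claim.

**Conclusion.** For small $\delta$, (15) shows that at a step of index $n$ we have $|z_t^{(n)}|\ge\|z_t\|/2$ and $|z_t^{(n-1)}|\le\|z_t\|/24$. By (16), this step divides $|z^{(n)}|$ by at most $12$, and
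$$|z_{t+1}^{(n-1)}|\ge\|z_t\|/24\ge12^mn\theta_{t+1},\qquad m=\Big\lfloor\log_{12}\frac1{96n\delta}\Big\rfloor.$$
By the claim, steps of index $n$ are separated by at least $N=\binom m{n-1}\ge c\log^{n-1}(2/\delta)$ other steps. Those steps do not change $z^{(n)}$. Since $|z_0^{(n)}|^2=h_0$, we conclude that
$$h_t\ge\tfrac18|z_t^{(n)}|^2\ge\tfrac18\,144^{-1-t/N}h_0.\qquad∎$$

### E.2 Proof of Theorem 2(b)

Let $\beta=2\delta\le1/25$, and take
$$a_1=(0,1,-1),\quad a_2=(0,1,1),\quad a_3=(-1,1,-1),\quad a_4=(1,-2,2),$$
$$f(x)=\tfrac12\|x\|^2+\beta x^{(1)}\big(3x^{(2)}-4x^{(3)}\big).$$
The Hessian has eigenvalues $1$ and $1\pm5\beta$. The minimizer is $0=(a_1+a_3+a_4)/3$. For $0<r\le\delta$, start from
$$x=(r,0,0)=(\tfrac13+r)a_1+(\tfrac13-r)a_3+\tfrac13a_4,$$
and let $x'=(r,0,2\beta r)$. Then $\nabla f(x)=r(1,3\beta,-4\beta)$ and $\nabla f(x')=r(1-8\beta^2,3\beta,-2\beta)$. The table lists the inner products of these gradients with the atoms and with the current point, divided by $r$.

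| | $a_1$ | $a_2$ | $a_3$ | $a_4$ | current point |
|---|---|---|---|---|---|
| at $x$ | $7\beta$ | $-\beta$ | $-1+7\beta$ | $1-14\beta$ | $r$ |
| at $x'$ | $5\beta$ | $\beta$ | $-1+5\beta+8\beta^2$ | $1-10\beta-8\beta^2$ | $(1-12\beta^2)r$ |

At $x$, both maxima in (1) are at most $r$, so $s_t=a_2$ and $v_t=a_1$ are admissible. We have $g_t=8\beta r$ and $\|d_t\|^2=4$. Hence $\gamma_t=\beta r$, and the next iterate is $x'$.

At $x'$, the atom $a_3$ solves the first subproblem exactly. The atom $a_2$ has away gap at least $\beta r-r^2\ge\delta r$, and the largest away gap is at most $r$. So the direction $a_3-a_2$ is admissible. Its unclipped step-size is $(1-4\beta-8\beta^2)r/10$, which exceeds the weight $\beta r$ of $a_2$. The step is clipped and leads to $((1-\beta)r,0,0)$.

This is the initial configuration, weights included, with $r$ replaced by $(1-\beta)r$. As $f(r,0,0)=r^2/2$, repeating the two steps proves the result. ∎

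### E.3 Proof of Theorem 2(c)

Let $\mathcal A=\{\pm e_1,\pm e_2,\pm e_3\}$ and $r=8\delta$, so that $r^2\le1/28$. Start at $x_0=(0,r,\frac32r^2)$ with all atoms active. The oracles return $v_t=e_3$ and $s_t=\pm e_1$, with the sign opposite to that of $x_t^{(1)}$ (either sign if it is zero).

Put $\pi_t=\prod_{t'<t}(1-\gamma_{t'})$. We show by induction that, while $\pi_t\ge3/4$, these answers are admissible, a FW step is taken with $\gamma_t\le2r^2$, and
$$x_t=(u_t,\pi_tr,\tfrac32\pi_tr^2),\qquad|u_t|\le2r^2.$$

For a point of this form, $\pi_t^2r^2\le\|x_t\|^2\le\pi_t^2r^2+7r^4$. The away gap of $e_3$ therefore satisfies
$$\frac{r^2}4\le\tfrac32\pi_tr^2-\|x_t\|^2\le\|x_t\|^2.$$
The FW gap of $s_t$ is $|u_t|+\|x_t\|^2$, which is at least as large. Both maxima in (1) are at most $2r$, and $2r\delta=r^2/4$. So (1) holds and a FW step is taken. Since $\|d_t\|\ge1$, we have $\gamma_t\le g_t/2\le2r^2$. All atoms stay active, and $|u_{t+1}|\le\max\{|u_t|,\gamma_t\}\le2r^2$. This completes the induction.

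For $t\le1/(8r^2)=1/(512\delta^2)$, we obtain $\pi_t\ge1-2r^2t\ge3/4$. Hence $h_t\ge\pi_t^2h_0>h_0/2$. ∎

## Appendix F. Proof for tilted queries

*Proof of Theorem 3.* **Calls in one pass.** Let
$$\psi(z)=\langle c,x-z\rangle+\frac\Phi{2D^2}\|z-x\|^2.$$
Then $\psi(z_0)=0$ and $\nabla\psi(z_j)=-c_j$, so
$$\psi(z_{j+1})-\psi(z_j)=\langle c_j,z_j-z_{j+1}\rangle+\frac\Phi{2D^2}\|z_{j+1}-z_j\|^2.$$
If call $j$ does not end the pass, the first term on the right exceeds $\delta\Phi$, and $\psi(z_{j+1})<3\Phi/2$. If moreover $j\ge1$, then $z_j$ and $z_{j+1}$ are distinct atoms, so the second term is at least $\Phi\sigma^2/(2D^2)$. A pass with at least $N\ge2$ calls therefore satisfies
$$(N-2)\Big(\delta+\frac{\sigma^2}{2D^2}\Big)\le\frac32,$$
which is the stated bound.

**What a halving certifies.** Suppose that call $j$ causes a halving. Then $\langle c,x-z_j\rangle<\Phi$, and the oracle guarantee gives $\langle c_j,z_j-a\rangle\le\Phi$ for every atom $a$. Hence
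$$\langle c,x-a\rangle=\langle c,x-z_j\rangle+\langle c_j,z_j-a\rangle+\frac\Phi{D^2}\langle z_j-x,z_j-a\rangle\le3\Phi.$$
All active atoms have away gap below $\Phi$. In terms of the halved threshold, all FW gaps are thus at most $6\Phi$, and all away gaps of active atoms are at most $2\Phi$. The same bounds hold at the start. By convexity and (4), whenever the threshold takes a new value $\Phi$,

$$f(x)-f(x^\star)\le\min\Big\{6\Phi,\ \frac{32\Phi^2}{\mu w^2}\Big\}. \tag{17}$$

**Number of passes.** Every step has $g_t\ge\Phi$. By (3), an unclipped step has decrease at least $\Phi^2/(2\bar LD^2)$, and a clipped FW step has decrease at least $\Phi/2$. By (17), there are at most $64\kappa(D/w)^2+12$ steps of these two kinds for each value of $\Phi$. The run starts from a single atom, so drop steps never outnumber FW steps.

By (17), the suboptimality is at most $\varepsilon$ after $J=\lceil\log(6\Phi_0/\varepsilon)\rceil$ halvings. Since $\kappa(D/w)^2\ge1$, the number of passes up to that point is at most
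$$J\big(2(64\kappa(D/w)^2+12)+1\big)\le153\,\kappa(D/w)^2J.\qquad∎$$
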